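# The Minimum Signal for Spectral Precision Support Recovery over a Set of Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shen and Zhou (2026) showed that the spectral graphical lasso (SGLASSO) recovers the support of a spectral precision matrix on a finite set of frequencies once the nonzero entries exceed its uniform estimation error. We study the smallest signal at which any procedure can do this. We consider well-conditioned, possibly nonlinear series with graphs of bounded degree, and frequencies at least $1/n$ apart. All rates are up to powers of $\log(np)$. If the physical dependence measure at lag $t$ is $O(t^{-1-\beta})$, the threshold on a regular grid of $M\le n$ frequencies is
$$\min\big\{n^{-\beta/(2\beta+1)},\ M^{-(\beta\wedge1)}+n^{-1/2+1/(8\beta+6)}\big\}.$$
For $\beta\le1$ we also determine it for irregular sets. Under the weaker cumulative dependence condition of Wang et al., the same formula gives a lower bound with $8\beta+5$ and an upper bound with $8\beta+4$ in place of $8\beta+6$. Thus their signal condition can be weakened by a power of $n$ on fine grids. For SGLASSO itself, with a deterministic bandwidth and any penalty, it is necessary in the worst case on every regular grid.

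## 1 Introduction

The zeros of the inverse spectral density of a stationary vector series identify the pairs of components that have no linear association given the others (Dahlhaus, 2000). There is one such graph at each frequency. Fiecas et al. (2019) and Deb, Kuceyeski and Basu (2024) estimate the inverse in high dimensions by regularizing a smoothed periodogram, one frequency at a time.

Wang, Shen and Zhou (2026), henceforth WSZ, extend this approach to nonlinear series whose cumulative physical dependence decays with exponent $\beta$. Their Corollary 3.1 recovers all graphs on a finite set $\Omega$ if every nonzero entry on $\Omega$ exceeds, up to logarithms,
$$h^{\beta\wedge2}+(nh)^{-1/2},\tag{1.1}$$
where $h$ is the bandwidth. This level is the same for every $\Omega$. They point out that $\Omega$ may consist of all Fourier frequencies, and they make no claim that the condition is necessary.

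The closest lower bound that we know is that of Hannak, Jung and Goertz (2014). It concerns the single conditional independence graph of a Gaussian series. Eichler (2008) tests for vanishing partial coherence with integrated squared statistics in fixed dimension. Krampe and Paparoditis (2025) and Deb, Kim and Basu (2026) develop inference in high dimensions. We know of no earlier result on how the minimum signal depends on $\Omega$.

This paper makes three contributions. They concern well-conditioned models of bounded degree and frequencies at least $1/n$ apart, and they hold up to logarithmic factors.

First, we bound the minimax signal for a general $\Omega$ in terms of the lengths of its clusters. The bounds match when $\beta\le1$ and the dependence is bounded lag by lag. A signal condition on a denser set is a stronger assumption: an entry cannot move from zero to the signal level between close frequencies, so evidence can be pooled. Pooling does not reach the parametric rate, because a complex entry can keep its modulus while its phase wanders.

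Second, under the lagwise condition we find the threshold on regular grids for every $\beta>0$. Under the cumulative condition we find it on coarse and intermediate grids and bracket it on fine grids. The two conditions can give different exponents.

Third, we show that SGLASSO needs (1.1) even when the graph is the same at all frequencies.

Several ingredients are classical. Random-sign priors and quadratic tests come from minimax signal detection (Ingster and Suslina, 2003). The exponents with $8\beta+6$ and $8\beta+4$ are $L^2$ detection exponents from that theory and from Lepski and Spokoiny (1999). Our alternatives must also stay away from zero throughout a cluster. For this we borrow offset quadrature and continuous-phase modulation from communications (see Pasupathy, 1979), and the address function from Boolean analysis (O'Donnell, 2014). Exhaustive neighborhood search was used for independent data by Misra, Vuffray and Lokhov (2020).

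Section 2 describes the recovery procedure, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Supplementary Material that follows.

We write a $2\pi$-periodic function as $u(\omega)=\sum_ku[k]e^{-\mathrm ik\omega}$ and put $\langle u,v\rangle=\sum_ku[k]\overline{v[k]}$ and $\|u\|^2=\langle u,u\rangle$. Its supremum norm is $\|u\|_\infty$. For an interval $I$, let $\langle u,v\rangle_I=|I|^{-1}\int_Iu\bar v$, with norm $\|u\|_I$. For matrix functions these norms are maximized over entries. Let $\ell=\log(np)$. The constants $c,C,n_0$ depend only on the fixed parameters in Section 3 and, for SGLASSO, on the kernel. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\preceq b$ if $a\le C\ell^Cb$. Finally, $a\approx b$ means $a\preceq b\preceq a$.

## 2 Methodology

### 2.1 Clusters and Minors

We observe $X_1,\dots,X_n$ from a centered stationary series in $\mathbb R^p$. Let $\Gamma(k)=\mathbb EX_{t+k}X_t^\top$, let $f$ have coefficients $f[k]=\Gamma(k)/(2\pi)$, and let $\Theta=f^{-1}$. Since $\Theta(-\omega)=\overline{\Theta(\omega)}$, we take $\Omega\subset[0,\pi]$. The goal is to recover all the sets
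$$N_i(\omega)=\{j\ne i:\Theta_{ij}(\omega)\ne0\},\qquad i\le p,\ \omega\in\Omega,$$
under the signal condition
$$|\Theta_{ij}(\omega)|\ge\mu\qquad\text{whenever }\omega\in\Omega\text{ and }j\in N_i(\omega).\tag{2.1}$$

For $g>0$, cut $\Omega$ at every gap longer than $g$. We call the pieces *$g$-clusters* and write $w_\Omega(g)$ for the smallest of their diameters.

For a set $S$ and distinct $i,j\notin S$, let $D_{ijS}(F)$ be the determinant of the submatrix of $F$ with rows $(i,S)$ and columns $(j,S)$. These minors identify the neighborhoods.

**Lemma 2.1.** *Suppose that $f(\omega)$ has eigenvalues in $[\Lambda^{-1},\Lambda]$, that $|N_i(\omega)|<d$, and that (2.1) holds at $\omega$. Let $i\notin S$, $|S|<d$ and $c_1=d^{-1/2}\Lambda^{-d-1}$. If $S\supseteq N_i(\omega)$, then $D_{ijS}(f(\omega))=0$ for all $j$. Otherwise $|D_{ijS}(f(\omega))|\ge c_1\mu$ for some $j\in N_i(\omega)\setminus S$.*

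### 2.2 A Pooled Test

Let $L=\lfloor n/7\rfloor$. For $|k|\le L$, define two unbiased estimates of $\Gamma(k)$ from separated parts of the sample:
$$\hat\Gamma^1(k)=\frac1L\sum_{t=L+1}^{2L}X_{t+k}X_t^\top,\qquad\hat\Gamma^2(k)=\frac1L\sum_{t=5L+1}^{6L}X_{t+k}X_t^\top.$$
Given $m\le L$, let $\hat f^a_{\rm lo}$ and $\hat f^a_{\rm hi}$ be the sums of $(2\pi)^{-1}\hat\Gamma^a(k)e^{-\mathrm ik\omega}$ over $|k|\le m$ and over $m<|k|\le L$, respectively. Given $\tau>0$, let $\mathcal T$ apply the soft threshold $z\mapsto z(1-2\tau/|z|)_+$ to every Fourier coefficient of every entry.

**Algorithm 1.** The inputs are $g,m,\tau,\mu,d,\Lambda$, with $w=w_\Omega(g)>0$. For each $g$-cluster:

1. Choose an interval $I$ of length $w$ in its convex hull. Put $\chi(\omega)=(1-2\operatorname{dist}(\omega,I)/w)_+$ on the circle.
2. Form $\hat F^a=\hat f^a_{\rm lo}+\mathcal T(\chi\hat f^a_{\rm hi})$ for $a=1,2$.
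3. For $|S|<d$, compute $T_{ijS}=\Re\langle D_{ijS}(\hat F^1),D_{ijS}(\hat F^2)\rangle_I$.
4. Accept $S$ for node $i$ if $T_{ijS}\le c_1^2\mu^2/(8d)$ for all $j$.
5. Throughout the cluster, estimate $N_i$ by the intersection of the accepted sets.

If some cluster is too short for pooling to help, we use the *pointwise rule*. It accepts $S$ at $\omega$ if $|D_{ijS}(\hat f^1_{\rm lo}(\omega))|\le c_1\mu/2$ for all $j$, and again intersects the accepted sets.

## 3 Theoretical Results

Let $X_t=G(\dots,\varepsilon_{t-1},\varepsilon_t)$ with i.i.d. innovations. A superscript $(r)$ means that $\varepsilon_r$ is replaced by an independent copy. The physical dependence measure of Wu (2005) is $\delta_{t,q,j}=\|X_{t,j}-X^{(0)}_{t,j}\|_q$. Put $\Delta_{m,q,j}=\sum_{t\ge m}\delta_{t,q,j}$.

**Assumption 3.1 (cumulative decay).** $\Delta_{m,q,j}\le\mathcal Kq^\vartheta(m+1)^{-\beta}$ for all $m\ge0$, $q\ge2$ and $j$.

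**Assumption 3.2 (lagwise decay).** $\delta_{t,q,j}\le\mathcal Kq^\vartheta(t+1)^{-1-\beta}$ for all $t\ge0$, $q\ge2$ and $j$.

**Assumption 3.3.** At every frequency, the eigenvalues of $f$ lie in $[\Lambda^{-1},\Lambda]$ and each row of $\Theta$ has at most $d$ nonzero entries.

Assumption 3.1 is the dependence condition of WSZ, and Assumption 3.2 implies it up to a constant. We fix $\beta>0$, $\vartheta\ge1/2$, $d\ge3$, $\Lambda\ge4\pi$ and a sufficiently large $\mathcal K\ge\mathcal K_0(\beta)$. The restrictions on the last four constants serve only to admit our Gaussian examples.

Let $\mathcal P_{\rm cum}$ be the class satisfying Assumptions 3.1 and 3.3. Let $\mathcal P_{\rm lag}$ be the subclass that also satisfies Assumption 3.2. For $*\in\{{\rm cum},{\rm lag}\}$, let $\mu_*(\Omega)$ be the infimum of those $\mu$ for which some procedure recovers all supports on $\Omega$ with probability at least $3/4$, under every process in $\mathcal P_*$ that satisfies (2.1).

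Define
$$m_0=n^{1/(2\beta+1)},\qquad\mu_0=m_0^{-\beta},\qquad\gamma_\beta=\frac{\beta+1}{4\beta+3},$$
$$\rho_\gamma(w)=\frac{\mu_0}{(1\vee m_0w)^\gamma},\qquad V_{b,\gamma}(\Omega)=\inf_{g>0}\big\{g^b+\rho_\gamma(w_\Omega(g))\big\}.$$

**Theorem 3.1.** *Let $n\ge n_0$ and $p\ge2$. Let $\Omega\subset[0,\pi]$ be nonempty, with points at least $1/n$ apart. Then*
$$\frac{c\,V_{\beta,\gamma_\beta}(\Omega)}{\sqrt{\log n}}\le\mu_{\rm lag}(\Omega)\preceq V_{\beta\wedge1,\gamma_\beta}(\Omega),\qquad\mu_{\rm lag}(\Omega)\le\mu_{\rm cum}(\Omega)\preceq V_{\beta\wedge1,1/4}(\Omega).$$
*The procedures of Section 2, tuned using the class constants, attain the upper bounds with failure probability at most $1/n$. In particular, $\mu_{\rm lag}(\Omega)\approx V_{\beta,\gamma_\beta}(\Omega)$ if $\beta\le1$.*

**Remark 3.1.** The upper bounds do not need irrepresentability. All our lower bounds use Gaussian processes that satisfy the irrepresentability condition of WSZ with $\alpha=1/2$, and for which their constants $\phi^{\max}_{\mathcal S}$ and $\phi^{\max}_\Xi$ are bounded. The results are therefore unchanged if these conditions are added.

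**Remark 3.2.** Theorem 3.1 is sharp for all $\beta>0$ in two useful cases.

- If some point of $\Omega$ is at distance at least $1/m_0$ from the others, both thresholds are $\approx\mu_0$. For $\beta\le2$ this is the minimum of (1.1), so no procedure improves on the condition of WSZ beyond logarithms.
- If $\Omega$ is a run of consecutive Fourier frequencies of diameter $w$, then $\mu_{\rm lag}(\Omega)\approx n^{-\beta}+\rho_{\gamma_\beta}(w)$.

We turn to the regular grid $\Omega_M=\{2\pi k/M:0\le k\le M/2\}$. Put
$$U_k=\min\big\{n^{-\beta/(2\beta+1)},\ M^{-(\beta\wedge1)}+n^{-1/2+1/(8\beta+k)}\big\}.$$

**Theorem 3.2.** *For every $\beta>0$, $n\ge n_0$, $p\ge2$ and $3\le M\le n$,*
$$\mu_{\rm lag}(\Omega_M)\approx U_6,\qquad U_5\preceq\mu_{\rm cum}(\Omega_M)\preceq U_4.$$

**Remark 3.3.** As $M$ grows, $U_6$ stays at the pointwise estimation rate, then falls like $M^{-(\beta\wedge1)}$, and levels off if it reaches the detection rate. The two bounds on $\mu_{\rm cum}$ agree whenever $M^{-(\beta\wedge1)}\ge n^{-1/2+1/(8\beta+4)}$. For $\beta\le1/\sqrt8$ this covers every $M\le n$.

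The last result concerns SGLASSO. Let $K$ be a bounded symmetric probability density on $[-1,1]$, and let $\tilde f$ be the periodogram convolved with $h^{-1}K(\cdot/h)$. SGLASSO is the unique minimizer, over Hermitian positive definite $Q$, of
$$\operatorname{tr}(\tilde f(\omega)Q)-\log\det Q+\lambda\sum_{i\ne j}(|\Re Q_{ij}|+|\Im Q_{ij}|).$$

**Theorem 3.3.** *There is a constant $p_0$ such that, for $n\ge n_0$, $p\ge p_0$ and every deterministic $h\in[1/n,1]$, some Gaussian process in $\mathcal P_{\rm lag}$ has the following properties.*

1. *Its graph is the same at all frequencies, and (2.1) holds at all frequencies with $\mu=c\{h^{\beta\wedge2}+(nh)^{-1/2}\}$.*
2. *With probability at least $1/2$, SGLASSO has the wrong support at $\omega=0$ for every $\lambda>0$.*

Every $\Omega_M$ contains $0$, so refining the grid does not help SGLASSO. The table gives the exponent $e$ of the required signal $n^{-e}$ on the Fourier grid $M=n$, for polynomially growing $p$.

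| $\beta$ | SGLASSO, best $h$ | Minimax, $\mathcal P_{\rm cum}$ | Minimax, $\mathcal P_{\rm lag}$ |
|---|---|---|---|
| $1/4$ | $1/6$ | $1/4$ | $1/4$ |
| $1/2$ | $1/4$ | in $[3/8,\,7/18]$ | $2/5$ |
| $1$ | $1/3$ | in $[5/12,\,11/26]$ | $3/7$ |
| $2$ | $2/5$ | in $[9/20,\,19/42]$ | $5/11$ |

## 4 Conclusion

For bounded degree and $\beta\le2$, the signal condition of WSZ is optimal up to logarithms on coarse grids. On fine grids it can be weakened by a power of $n$, but this requires a different procedure.

Three questions remain open. We do not close the gap between $8\beta+4$ and $8\beta+5$ under cumulative decay. We do not determine the threshold for every irregular $\Omega$ when $\beta>1$. We also do not treat growing degree or the exact logarithmic factors.

## Supplementary Material

### S1 Preliminaries

**Proof of Lemma 2.1.** Put $A=S^c$, $B=A\setminus\{i\}$ and $H=(\Theta_{AA})^{-1}$. Then $H$ is the Schur complement of $f_{SS}$, so $D_{ijS}(f)=\det(f_{SS})H_{ij}$. The identity $H\Theta_{AA}=I$ gives
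$$H_{iB}=-H_{ii}\Theta_{iB}(\Theta_{BB})^{-1}.$$
This vanishes if $S\supseteq N_i$. Otherwise $\|\Theta_{iB}\|_2\ge\mu$, and
$$\Lambda^{-2}\|\Theta_{iB}\|_2^2\le|H_{iB}\Theta_{Bi}|\le\sqrt d\,\|\Theta_{iB}\|_2\max_{j\in N_i\setminus S}|H_{ij}|.$$
Finally, $\det f_{SS}\ge\Lambda^{1-d}$. ∎

Define the complete norms
$$|u|_{\rm cum}=\sup_{m\ge0}(1+m)^\beta\sum_{|k|\ge m}|u[k]|,\qquad|u|_{\rm lag}=\sup_k(1+|k|)^{1+\beta}|u[k]|.$$
They satisfy $\|u\|_\infty\le|u|_{\rm cum}\le C|u|_{\rm lag}$. They also satisfy $|uv|_*\le C|u|_*|v|_*$, because $k=k_1+k_2$ implies $|k_1|\vee|k_2|\ge|k|/2$.

If $H$ is a fixed smooth function supported in $(-1,1)$ and $0<b\le\pi$, the coefficients of $H(\cdot/b)$ are at most $Cb(1+b|k|)^{-1-\beta}$ in modulus. Hence this function and its translates satisfy
$$|H(\cdot/b)|_{\rm lag}\le Cb^{-\beta}.\tag{S1}$$
We fix an even such function $\psi$, with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]$.

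Orthogonality of martingale projections gives $|\Gamma_{ij}(k)|\le\sum_{t\ge0}\delta_{t+k,2,i}\delta_{t,2,j}$ for $k\ge0$. Thus $|f_{ij}|_*\le C$ on $\mathcal P_*$. For $1/n\le g\le1$ and $|\omega-\omega'|\le g$, summing over dyadic ranges of $k$ gives
$$|f_{ij}(\omega)-f_{ij}(\omega')|\le\sum_k|f_{ij}[k]|\,(2\wedge|k|g)\preceq g^{\beta\wedge1}.\tag{S2}$$

Put $\hat\Gamma^3(k)=\mathbb E(\hat\Gamma^2(k)\mid\varepsilon_r,\ r>3L)$. This array is unbiased and independent of $\hat\Gamma^1$. The next lemma uses the standard martingale argument for quadratic forms, as in Zhang and Wu (2017).

**Lemma S1.** *Let $Q^a=\sum_{|k|\le L}v_k\hat\Gamma^a_{ij}(k)$ with deterministic complex $v_k$. Under Assumption 3.1, for $q\ge2$ and $a=1,2,3$,*
$$\|Q^a-\mathbb EQ^a\|_q+n^\beta\|Q^2-Q^3\|_q\le Cq^{2\vartheta+1}n^{-1/2}\|v\|_2.$$

*Proof.* Real martingale differences satisfy $\|\sum_r d_r\|_q^2\le(q-1)\sum_r\|d_r\|_q^2$ (Rio, 2009). Revealing the innovations in reverse order, we obtain for any function $Z$ of them
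$$\|Z-\mathbb E(Z\mid\varepsilon_r,\ r>r_0)\|_q^2\le Cq\sum_{r\le r_0}\|Z-Z^{(r)}\|_q^2.\tag{S3}$$
The case $r_0=\infty$ bounds $Z-\mathbb EZ$. With Young's convolution inequality, (S3) gives $\|\sum_tb_tX_{t,j}\|_{2q}\le Cq^{\vartheta+1/2}\|b\|_2$.

For $a=1,2$, write $LQ^a=\sum_{s,t\in B}b_{st}X_{s,i}X_{t,j}$. Here $B$ is the set of $3L$ times used, and every row and column of $(b_{st})$ has Euclidean norm at most $\|v\|_2$. Replace $\varepsilon_r$ in one factor at a time and apply Hölder's inequality:
$$\|Q^a-(Q^a)^{(r)}\|_q\le CL^{-1}q^{\vartheta+1/2}\|v\|_2\sum_{t\in B}(\delta_{t-r,2q,i}+\delta_{t-r,2q,j}).$$
We have $\sum_r(\sum_{t\in B}\delta_{t-r,2q,j})^2\le3L\Delta_{0,2q,j}^2$. For $a=2$, the sum over $r\le3L$ is at most $3L\Delta^2_{L,2q,j}$. Apply (S3), and use Jensen's inequality for $a=3$. ∎

### S2 Proof of the Upper Bounds in Theorem 3.1

We use Lemma S1 with $q=A\ell$ for a large constant $A$. By Markov's inequality, a variable exceeds $e$ times its $L^q$ norm with probability at most $(np)^{-A}$. This permits union bounds over the polynomially many clusters, minors and evaluation points below, with total failure probability at most $1/n$.

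Let $f_{\rm lo}$ and $f_{\rm hi}$ be the means of $\hat f^a_{\rm lo}$ and $\hat f^a_{\rm hi}$, and put $\xi^a=\hat f^a_{\rm lo}-f_{\rm lo}$. A trigonometric polynomial of degree $m$ is bounded by twice its maximum over $8m$ equispaced points. We may therefore assume that, for $a=1,2,3$,
$$\|\xi^a\|_\infty\preceq\sqrt{m/n},\qquad\|\xi^2-\xi^3\|_\infty\preceq n^{-\beta}\sqrt{m/n}.\tag{S4}$$

Put $b=\beta\wedge1$. Let $\gamma=1/4$ for $\mathcal P_{\rm cum}$ and $\gamma=\gamma_\beta$ for $\mathcal P_{\rm lag}$. Choose $g$ so that $g^b+\rho\le2V$, where $w=w_\Omega(g)$, $\rho=\rho_\gamma(w)$ and $V=V_{b,\gamma}(\Omega)$. Since $V\le\mu_0$, we have $g\le1$. Assume that $\mu\ge C'\ell^{C'}V$ for a large constant $C'$.

If $m_0w\le1$, then $V\ge\mu_0/2$. Take $m=\lceil m_0\rceil$. By (S4), $\|\hat f^1_{\rm lo}-f\|_\infty\preceq\mu_0$, and the pointwise rule succeeds by Lemma 2.1.

Now suppose that $\kappa=m_0w>1$. Then $g\ge1/n$, because the clusters are not singletons.

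**Step 1: tuning.** Take $\tau=C\ell^{2\vartheta+1}\sqrt{w/n}$. Take $m=\lceil m_0\rceil$ for $\mathcal P_{\rm cum}$ and $m=\lceil m_0\kappa^{-1/(4\beta+3)}\rceil$ for $\mathcal P_{\rm lag}$. In both cases $mw\ge1$, and
$$\frac1{nw}\le\frac{\sqrt{m/w}}n\asymp\rho^2.\tag{S5}$$
Put $\epsilon=\rho+n^{-\beta}$, so that $\epsilon\le2V$. Since $m\le2m_0$,
$$\sqrt{m/n}\le Cm^{-\beta},\qquad m^{-\beta}\sqrt{m/n}\le n^{-1/2}+n^{-\beta}\le C\epsilon.\tag{S6}$$
In particular, $m/n\le C\epsilon$.

**Step 2: the population minors.** Fix a cluster, a node $i$ and a set $S$. By Lemma 2.1, the quantity $\max_j|D_{ijS}(f(\omega))|$ is either $0$ or at least $c_1\mu$ at each point of the cluster. By (S2), it changes by $\preceq g^b$ between consecutive points. Hence the statement $S\supseteq N_i(\omega)$ holds at all points of the cluster or at none. As $S$ is arbitrary, $N_i$ is constant on the cluster.

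Every point of $I$ is within $g$ of the cluster. Therefore
$$\max_j\|D_{ijS}(f)\|_I\preceq g^b\ \text{ if }S\supseteq N_i,\qquad\max_j\|D_{ijS}(f)\|_I^2\ge\frac{c_1^2\mu^2}{4d}\ \text{ otherwise.}\tag{S7}$$
For the second bound, note that $\sum_{j\in N_i\setminus S}|D_{ijS}(f)|^2\ge c_1^2\mu^2/4$ throughout $I$.

**Step 3: the long lags.** The $k$th coefficient of an entry of $\chi\hat f^a_{\rm hi}$ has the form in Lemma S1, with weights $v^k_l=\chi[k-l]/(2\pi)$ for $m<|l|\le L$. These weights satisfy
$$\sum_{k\in\mathbb Z}\|v^k\|_2^q\le n\|\chi\|^q\le nw^{q/2}.$$
Summing Markov's inequality over $k$, we may assume that all coefficients of $\chi(\hat f^a_{\rm hi}-f_{\rm hi})$ have modulus at most $\tau$. Likewise, all coefficients of $\chi(\hat f^2_{\rm hi}-\hat f^3_{\rm hi})$ have modulus at most $\tau n^{-\beta}$.

Let $z_k$ be the coefficients of an entry of $\chi f_{\rm hi}$. The window $\chi$ is the convolution of an indicator of length $3w/2$ with a uniform density of length $w/2$. Cauchy–Schwarz gives $\sum_k|\chi[k]|\le\sqrt3$, and so $\sum_k|z_k|\le Cm^{-\beta}$.

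The corresponding coefficients of $r^a=\mathcal T(\chi\hat f^a_{\rm hi})-\chi f_{\rm hi}$ are bounded by $|z_k|\wedge3\tau$. Thus $\|r^a\|_\infty\le C$, and
$$\|r^a\|_I^2\le C\tau m^{-\beta}/w\ \text{ on }\mathcal P_{\rm cum},\qquad\|r^a\|_I^2\le C\|f_{\rm hi}\|^2/w\le Cm^{-1-2\beta}/w\ \text{ on }\mathcal P_{\rm lag}.$$
Our choices of $m$ give $\|r^a\|_I\preceq\rho$ in both cases.

Coefficients with $|z_k|\le\tau$ are thresholded to zero, and there are at most $Cm^{-\beta}/\tau$ others. Since soft thresholding is a contraction, (S4) and (S6) give
$$\|\hat F^2-\hat F^3\|_\infty\preceq m^{-\beta}n^{-\beta}.\tag{S8}$$

**Step 4: the statistic.** Write $D=D_{ijS}$ and $x=\|D(f)\|_I$. On $I$ we have $\hat F^a=f+\xi^a+r^a+O(n^{-\beta})$. Since $D$ is a polynomial of degree at most $d$,
$$D(\hat F^a)=D(f)+\zeta^a+R^a,\qquad\zeta^a=\nabla D(f)\cdot\xi^a,$$
where $\|\zeta^a\|_I\preceq\sqrt{m/n}$ and $\|R^a\|_I\preceq\rho+n^{-\beta}+m/n\preceq\epsilon$.

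For a fixed function $u$, the variable $\langle\zeta^a,u\rangle_I$ is a sum of at most $d^2$ centered forms of the type in Lemma S1. By Bessel's inequality, their weights have norm at most $Cw^{-1/2}\|u\|_I$. With the required probability, therefore,
$$|\langle\zeta^a,u\rangle_I|\preceq\|u\|_I/\sqrt{nw}.\tag{S9}$$
By conditioning, the same holds for a random $u$ independent of $\hat\Gamma^a$. Now expand
$$\langle D(\hat F^1),D(\hat F^3)\rangle_I=\langle D(f)+R^1,D(f)+R^3\rangle_I+\langle\zeta^1,D(\hat F^3)\rangle_I+\langle D(f)+R^1,\zeta^3\rangle_I.$$
The first term differs from $x^2$ by $\preceq\epsilon x+\epsilon^2$. By (S9) and (S5), the other two are
$$\preceq(x+\epsilon+\sqrt{m/n})/\sqrt{nw}\preceq\epsilon x+\epsilon^2.$$
By (S8) and (S6), replacing $\hat F^3$ with $\hat F^2$ changes the left side by
$$\preceq(x+\epsilon+\sqrt{m/n})\,m^{-\beta}n^{-\beta}\preceq\epsilon x+\epsilon^2.$$
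Hence $|T_{ijS}-x^2|\le x^2/4+C\ell^C\epsilon^2$. By (S7), Algorithm 1 accepts exactly those $S$ that contain $N_i$. ∎

### S3 Lower Bounds and Proof of Theorem 3.2

Let $\theta$ have real Fourier coefficients, that is, $\theta(-\omega)=\overline{\theta(\omega)}$. Let $P_\theta$ be the law under which
$$X_{t,2}=\sum_k\theta[k]X_{t-k,1}+e_t,$$
where $e$ and the coordinates other than the second are independent standard Gaussian white noises. The leading $2\times2$ block of $2\pi f$ is
$$\begin{pmatrix}1&\bar\theta\\ \theta&1+|\theta|^2\end{pmatrix}.\tag{S10}$$
Thus $\Theta_{21}=-2\pi\theta$, and no other pair is an edge.

**Lemma S2.** *There is $c_0>0$ such that $|\theta|_*\le c_0$ implies that $P_\theta\in\mathcal P_*$ and that $P_\theta$ has the properties in Remark 3.1.*

*Proof.* We need a causal representation. Write $\theta=a+\bar b$, where $a$ and $b$ have coefficients only at $k\ge0$. Put
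$$s_1=\tfrac34-4|b|^2,\qquad s_2=\tfrac34+|\theta|^2-4|a|^2.$$
For small $c_0$, the power series for $v_j=\log s_j$ about $3/4$ converges in $|\cdot|_*$. The function
$$o_j=\exp\Big(\tfrac12v_j[0]+\sum_{k\ge1}v_j[k]e^{-\mathrm ik\omega}\Big)$$
is causal with real coefficients, and it satisfies $|o_j|^2=s_j$ and $|o_j|_*\le C$. Apply the causal filter
$$\begin{pmatrix}1/2&2b&o_1&0\\2a&1/2&0&o_2\end{pmatrix}$$
to four independent Gaussian white noises. The output has spectrum (S10). Its $\delta_{t,q,j}$ is at most $C\sqrt q$ times the norm of row $j$ of the $t$th filter coefficient. This gives the dependence conditions.

For small $c_0$, the absolute row sums of $2\pi f-I$ are at most $1/10$, which gives the eigenvalue bounds. Let $\mathcal S$ be the real-block form of $f$, and let $\Xi=\mathcal S\otimes\mathcal S$ be the Hessian used by WSZ. The absolute row sums of $(2\pi)^2\Xi-I$ are at most $(1+\sqrt2/10)^2-1<1/3$. For any index set $A$, the Neumann series bounds the absolute row sums of $(\Xi_{AA})^{-1}$ by $6\pi^2$ and those of $\Xi_{A^cA}(\Xi_{AA})^{-1}$ by $1/2$. ∎

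Call $\theta$ *$\mu$-admissible* if $|\theta|_*\le c_0$ and, at each point of $\Omega$, either $\theta=0$ or $|\theta|\ge\mu$.

**Lemma S3.** *Let $\theta_0$ be $\mu$-admissible. Let $\phi$ be a random function with finitely many values, real coefficients and $\|\phi\|_\infty\le1/2$. Suppose that, with probability at least $0.9$, the function $\theta_0+\phi$ is $\mu$-admissible and its zero set in $\Omega$ differs from that of $\theta_0$. If, for an independent copy $\phi'$,*
$$\mathbb E\exp\big\{n\langle\phi,\phi'\rangle+2n\|\phi\|_\infty^2\|\phi'\|^2\big\}\le1.04,\tag{S11}$$
*then $\mu_*(\Omega)\ge\mu$.*

*Proof.* Reveal the whole sequence $Z=(X_{t,1})_{t\in\mathbb Z}$ in addition to the sample. Let $B_\phi$ be convolution with $\phi$, restricted to times $1,\dots,n$. Given $Z$, the alternative shifts a standard Gaussian vector by $B_\phi Z$. The likelihood ratios with respect to $P_{\theta_0}$ therefore satisfy
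$$\mathbb E_{\theta_0}\mathcal L_\phi\mathcal L_{\phi'}=\mathbb E\exp\{(B_\phi Z)^\top B_{\phi'}Z\}.$$
Let $\lambda_s$ be the eigenvalues of the symmetric part of $B_\phi^\top B_{\phi'}$. Then
$$|\lambda_s|\le\tfrac14,\qquad\sum_s\lambda_s=n\langle\phi,\phi'\rangle,\qquad\sum_s\lambda_s^2\le n\|\phi\|_\infty^2\|\phi'\|^2.$$
The expectation equals $\prod_s(1-2\lambda_s)^{-1/2}\le\exp\sum_s(\lambda_s+2\lambda_s^2)$. By (S11), the mixture over $\phi$ has $\chi^2$ divergence at most $0.04$ from the null. Their total variation distance is thus at most $0.1$.

A procedure with error at most $1/4$ would return the supports of $\theta_0$ with probability at least $0.75$ under the null and at most $0.35$ under the mixture. This is impossible. ∎

**Proof of the lower bound in Theorem 3.1.** Let $V=V_{\beta,\gamma_\beta}(\Omega)$, $g=(V/2)^{1/\beta}$, $w=w_\Omega(g)$ and $\rho=\rho_{\gamma_\beta}(w)$. The definition of $V$ gives $\rho\ge V/2$. Let $I$ be the convex hull of a $g$-cluster of diameter $w$.

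Put $\kappa=1\vee m_0w$ and $J=\kappa^{(4\beta+2)/(4\beta+3)}$. Let $m$ be the smallest even integer with $m\ge m_0\kappa^{-1/(4\beta+3)}$. Then
$$1+mw\le CJ,\qquad\rho\,m^\beta\sqrt J\asymp1,\qquad n\rho^2\sqrt J/m\asymp1.\tag{S12}$$

For $a=0,\dots,m$, define $u_a(\omega)=\mathrm i^a\psi(m\omega/\pi-a)$ on $[0,\pi]$, and extend it by $u_a(-\omega)=\overline{u_a(\omega)}$. The extension is smooth on the circle because $m$ is even. At each frequency at most two of the $u_a$ are nonzero. One has modulus $1$, and if there are two, one is real and the other imaginary. For all signs $\sigma_a$, therefore,
$$1\le\Big|\sum_a\sigma_au_a\Big|\le\sqrt2.$$

Let $g_1=g\wedge m^{-1}$. Mollifying an indicator gives an even cutoff $0\le\eta\le1$ that equals $1$ on $\pm I$, vanishes at distance $g_1$ or more from $\pm I$, and satisfies $\|\eta^{(r)}\|_\infty\le C_rg_1^{-r}$. With independent uniform signs, set
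$$\theta_0=0,\qquad\phi=\mu\sum_a\sigma_a\eta u_a,\qquad\mu=cV/\sqrt{\log n}.$$
Then $|\phi|\ge\mu$ on the cluster and $\phi=0$ on the rest of $\Omega$.

We next bound $|\phi|_{\rm lag}$. At most $CJ$ of the functions $\eta u_a$ are nonzero, and all but a bounded number of these equal $u_a$. An exceptional function $v=\eta u_a$ satisfies $\int|v^{(r)}|\le C_rg_1^{1-r}$ for $r\ge1$. Hence $|v[k]|\le C_r|k|^{-1}(|k|g_1)^{1-r}$ for $k\ne0$. Taking $r=1$ when $|k|g_1\le1$, and $r\ge\beta+1$ otherwise, gives $|v|_{\rm lag}\le Cg_1^{-\beta}$.

For the remaining terms, put $\Psi=\psi(m\,\cdot/\pi)$. Then
$$u_a[k]=2\Psi[k]\cos(a\pi/2+ka\pi/m),$$
with the factor $2$ omitted for $a=0,m$. The cosines have period $2m$ in $k$. By Hoeffding's inequality, with probability at least $0.9$, their signed sums are at most $C\sqrt{J\log n}$ in modulus for all $k$. On this event, (S1) and (S12) give, for small $c$,
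$$|\phi|_{\rm lag}\le C\mu\big(m^\beta\sqrt{J\log n}+g^{-\beta}\big)\le c_0.$$

The functions $\eta u_a$ are orthogonal, and $\|\eta u_a\|^2\le2/m$. The logarithm of the left side of (S11) is therefore at most
$$CJ(n\mu^2/m)^2+Cn\mu^4J/m\le C(\mu/\rho)^4,$$
by (S12). For small $c$, Lemma S3 applies. ∎

**Proof of Theorem 3.2.** We have $w_{\Omega_M}(g)=0$ for $g<2\pi/M$, and $w_{\Omega_M}(g)\ge2\pi/3$ otherwise. Hence
$$V_{b,\gamma}(\Omega_M)\asymp\mu_0\wedge(M^{-b}+\mu_0m_0^{-\gamma}).$$
Put $t_k=n^{-1/2+1/(8\beta+k)}$. Then $\mu_0m_0^{-1/4}=t_4$ and $\mu_0m_0^{-\gamma_\beta}=t_6$. Theorem 3.1 gives both upper bounds. It also gives $\mu_0\wedge(M^{-\beta}+t_6)\preceq\mu_{\rm lag}$. It remains to prove that $\mu_0\wedge M^{-1}\preceq\mu_{\rm lag}$ and $t_5\preceq\mu_{\rm cum}$.

*An isolated zero.* Choose $\omega_0\in\Omega_M\cap[\pi/4,3\pi/4]$. Let $\theta_0=c_2(\cos\omega-\cos\omega_0)$, with $c_2$ so small that $|\theta_0|_{\rm lag}\le c_0/2$. At every other point of $\Omega_M$, $|\theta_0|$ is at least a constant times $1/M$. Put $\mu=c(\mu_0\wedge M^{-1})$ and
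$$\phi(\omega)=\mathrm i\mu\big\{\psi(m_0(\omega-\omega_0))-\psi(m_0(\omega+\omega_0))\big\}.$$
Since $\theta_0$ is real and $\phi$ is imaginary, $|\theta_0+\phi|\ge|\theta_0|$ everywhere, and $|\theta_0+\phi|=\mu$ at $\omega_0$. Moreover, $|\phi|_{\rm lag}\le C\mu/\mu_0$ and $n\|\phi\|^2\le C(\mu/\mu_0)^2$. For small $c$, Lemma S3 applies.

*A frequency-dependent delay.* Let $R=\lceil n^{1/(8\beta+5)}\rceil$ and $J=R^2$, so that $t_5\asymp R/\sqrt n\asymp R^{-4\beta-3/2}$. Divide $[0,\pi]$ into $J$ equal intervals $I_1,\dots,I_J$. Draw a uniform $R$-element subset $A$ of $\{1,\dots,J\}$. Given $A$, draw $s_1,\dots,s_J$ independently and uniformly from $A$. Define
$$Y(\omega)=\exp(-2\mathrm iJs_a\omega),\qquad\omega\in\pm I_a.$$
This function has modulus $1$ and equals $1$ at all endpoints, so it is $2J^2$-Lipschitz on the circle. Let $m=C_1J^2$ and $\mu=ct_5/\log n$, and set
$$\theta_0=0,\qquad\phi[k]=2\mu\,\psi(k/m)\,Y[k].$$
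The multiplier $\psi(k/m)$ is convolution with a Schwartz kernel of integral $1$ and first absolute moment $O(1/m)$. For large $C_1$ this gives $\|\phi-2\mu Y\|_\infty\le\mu$. Thus $\mu\le|\phi|\le3\mu$ at every frequency.

To bound $|\phi|_{\rm cum}$, write
$$Y=\sum_{s\in A}e^{-2\mathrm iJs\omega}G_s,\qquad G_s=\sum_a\mathbf 1\{s_a=s\}\mathbf 1_{\pm I_a}.$$
Given $A$, the mean of $G_s$ is the constant $1/R$, and
$$\operatorname{Var}(G_s[k]\mid A)\le(J/R)(J\vee|k|)^{-2}.$$
Hence $\mathbb E(\sum_{|k|\le2m}|G_s[k]|\mid A)\le C\sqrt R\log n$. Summing over $s\in A$ gives $\mathbb E\sum_{|k|<m}|Y[k]|\le CR^{3/2}\log n$. By Markov's inequality, for small $c$ and with probability at least $0.9$,
$$|\phi|_{\rm cum}\le C\mu\,m^\beta R^{3/2}\log n\le c_0.$$

It remains to check (S11). For independent copies $u,u'$ of a bounded random element of a real Hilbert space,
$$\mathbb Ee^{\langle u,u'\rangle}=\sum_{r\ge0}\|\mathbb Eu^{\otimes r}\|^2/r!.$$
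This cannot increase when a linear contraction is applied to both copies, so we may drop the multiplier $\psi(k/m)$. We have $\langle Y,Y'\rangle=N/J$, where $N=\#\{a:s_a=s'_a\}$. Therefore
$$\mathbb Ee^{n\langle\phi,\phi'\rangle}\le\mathbb Ee^{xN},\qquad x=4n\mu^2/J\le C/\log^2n.$$

Given $A$ and $A'$, the count $N$ is binomial with mean $Q=|A\cap A'|$. The variable $Q$ is hypergeometric with mean $1$. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963), so $\mathbb Ee^{yQ}\le\exp(e^y-1)$. It follows that
$$\mathbb Ee^{xN}\le\mathbb Ee^{(e^x-1)Q}\le\exp(e^{e^x-1}-1)\to1.$$
Also $n\mu^4\le CR^4/n\to0$. Thus (S11) holds for $n\ge n_0$, and Lemma S3 gives $\mu_{\rm cum}\ge ct_5/\log n$. ∎

### S4 Proof of Theorem 3.3

We work at frequency $0$ and put $\sigma=(nh)^{-1/2}$. With $\hat K(u)=\int K(v)\cos(uv)\,dv$,
$$\tilde f_{ij}=(2\pi n)^{-1}X_{\cdot i}^\top BX_{\cdot j},\qquad B_{st}=\hat K(h(s-t)).$$
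The matrix $B$ is positive semidefinite, with trace $n$ and operator norm at most $C/h$. Its entries are at least $1/2$ when $|s-t|\le1/h$. Hence $\|B\|_F^2\asymp n/h$. Also $\mathbb E\tilde f=\int f\,d\nu$, where $\nu$ is the convolution of the smoothing kernel with the Fejér probability density. The measure $\nu$ is symmetric and has density at most $C/h$.

**Two events.** Each example below is Gaussian with bounded spectrum, so $\operatorname{Var}\tilde f_{ij}\le C\sigma^2$. With probability at least $0.9$, therefore,
$$|\tilde f_{ij}-\mathbb E\tilde f_{ij}|\le C_2\sigma\qquad\text{for all }i,j\le5.\tag{S13}$$

Coordinates $6,\dots,p$ will be independent white noises. For two of them, $\tilde f_{ij}$ is conditionally centered Gaussian with variance $\|BX_{\cdot j}\|_2^2/(2\pi n)^2$. By the Paley–Zygmund inequality, this variance exceeds $c\sigma^2$ with probability at least $1/12$. Disjoint pairs are independent. For large $p_0$, with probability at least $0.9$,
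$$\max_{6\le i<j}|\tilde f_{ij}|>(C_2+1)\sigma.\tag{S14}$$
We show that recovery fails for all $\lambda$ when both events occur.

**Optimality conditions.** Since $\tilde f$ is real, the unique minimizer $\tilde\Theta$ is real. Its inverse $\Sigma$ satisfies $|\Sigma_{ij}-\tilde f_{ij}|\le\lambda$, and $\Sigma_{ij}-\tilde f_{ij}=\lambda\operatorname{sgn}\tilde\Theta_{ij}$ on selected edges.

Suppose that the support is correct and that $\{1,2\}$ is a connected component of the graph. Then $\Sigma$ is block diagonal, and $\Sigma_{12}$ and $\tilde\Theta_{12}$ have opposite signs. Therefore
$$\max_{6\le i<j}|\tilde f_{ij}|\le\lambda<|\tilde f_{12}|\le|\mathbb E\tilde f_{12}|+C_2\sigma.\tag{S15}$$
This contradicts (S14) whenever $|\mathbb E\tilde f_{12}|\le\sigma$.

**Signal $c\sigma$.** Take $P_\theta$ with $\theta\equiv c\sigma$. Then $|\mathbb E\tilde f_{12}|\le\sigma$, so recovery fails.

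**Signal $ch^\beta$.** For $0<b\le\pi$, let
$$\theta_b(\omega)=\mu\exp\{\mathrm i\pi\operatorname{sgn}(\omega)(1-\psi(\omega/b))\}.$$
This function has constant modulus $\mu$. It equals $\mu$ for $|\omega|\le b/2$ and $-\mu$ for $|\omega|\ge b$. The integral $\int\theta_b\,d\nu$ is real and continuous in $b$. It is negative at $b=c_3h$ for a small constant $c_3$. It is positive at $b=\pi$, because $\nu[-\pi/2,\pi/2]>1/2$ for $n\ge n_0$.

Choose $b\ge c_3h$ at which the integral vanishes. Applying (S1) to $\theta_b+\mu$ gives $|\theta_b|_{\rm lag}\le C\mu h^{-\beta}$, so $\mu=ch^\beta$ is allowed. Under $P_{\theta_b}$ we have $\mathbb E\tilde f_{12}=0$, and recovery fails.

**Signal $ch^2$.** Take $\theta\equiv\mu\le c_0$ on coordinates $1,2$. With $a=1/20$ and independent standard Gaussian white noises $X_{\cdot4},e',e''$, put
$$X_{t,3}=aX_{t-1,4}+e'_t,\qquad X_{t,5}=aX_{t-1,4}+e''_t.$$
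At every frequency, the graph on these coordinates is the path $3-4-5$, with entries of modulus $2\pi a$. The absolute row sums of $2\pi f-I$ are again at most $1/10$, so the conclusions of Lemma S2 hold.

Let $D(F)=F_{35}F_{44}-F_{34}F_{45}$. Then
$$(2\pi)^2D(\mathbb E\tilde f)=a^2\big\{1-(1-1/n)^2\hat K(h)^2\big\}\ge ch^2.$$
Correct recovery would give $D(\Sigma)=0$. By (S13) and (S15), the entries of $\Sigma$ on this block would also be within $\mu+2C_2\sigma$ of those of $\mathbb E\tilde f$. Hence $h^2\le C(\mu+\sigma)$. For a small constant $c_4$, this is false when $\mu=c_4h^2$ and $\sigma\le c_4h^2$. If $\sigma>c_4h^2$, the first example already has signal at least $ch^2$.

The example with the largest signal proves the theorem. ∎
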